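# On the Existence of Integral Solutions to Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Cunningham and Geelen proved that an integral square matrix $M$ is principally unimodular if and only if, for every integral $q$, all basic solutions of the linear complementarity problem $(q,M)$ are integral. We determine what happens when only one integral solution is required. With no symmetry assumption, $M$ is principally unimodular if and only if an integral solution exists for all integral $q$, all nonnegative integral upper bounds on the variables, and all negations of rows of $M$. Without bounds and negations one obtains the class of matrices for which every solvable problem with integral $q$ has an integral solution. We characterize this class by a finite set of test vectors, and show that vectors of doubly exponential magnitude are unavoidable. Membership in the class is coNEXP-complete, and so lies in neither NP nor coNP.

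## Introduction

Let $V$ be a finite set and $M$ a $V$ by $V$ matrix. For $X\subseteq V$ we write $M[X]$ for the principal submatrix indexed by $X$, $q_X$ for the restriction of a vector $q$ to $X$, and $\overline X$ for $V\setminus X$. Unit vectors are denoted by $e_v$, and $\|\cdot\|$ is the maximum norm. The empty matrix has determinant 1. The matrix $M$ is *principally unimodular (PU)* if all its principal minors lie in $\{0,\pm1\}$.

A *solution* of the *linear complementarity problem* $(q,M)$ is a pair $w,z\in\mathbf R^V$ with
$$w=Mz+q,\qquad w,z\ge0,\qquad w_vz_v=0\quad(v\in V).$$
Its *support* is $\{v:z_v>0\}$. It is *nondegenerate* if $w+z>0$, and *basic* if $w_X=0$ and $z_{\overline X}=0$ for some $X$ with $M[X]$ nonsingular. If $(q,M)$ has a solution for every real $q$, then $M$ is a *Q-matrix*. Our starting point is the following result.

**Theorem 1 (Cunningham and Geelen [5])** *An integral square matrix $M$ is PU if and only if, for each integral $q$, every basic solution of $(q,M)$ is integral.*

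One is usually interested in whether *some* solution is integral. Chandrasekaran, Kabadi and Sridhar [3] introduced the class $\mathcal I$ of integral matrices $M$ such that $(q,M)$ has an integral solution whenever $q$ is integral and a solution exists. They proved that a stronger form of principal unimodularity is sufficient for membership, and that it is necessary within certain classes, such as the positive semidefinite matrices. Dubey and Neogy [6] treated further classes. Sumita, Kakimura and Makino [13] derived integral solutions from total dual integrality, for sufficient and for rank-symmetric matrices.

In general, neither of the properties "PU" and "in $\mathcal I$" implies the other. Rank-symmetric PU matrices lie in $\mathcal I$, but some PU matrices do not [5]. On the other hand, $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)$ lies in $\mathcal I$: if a least entry $q_v$ of $q$ is negative, take $z=-q_ve_v$.

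Our first theorem restores the equivalence for all integral matrices. Given $u\ge0$, the *bounded problem* $(q,M,u)$ asks for $z$ with $0\le z\le u$ such that $w=Mz+q$ satisfies
$$w_v\ge0\ \text{ if }z_v<u_v,\qquad w_v\le0\ \text{ if }z_v>0.$$
This is the linear complementarity problem with matrix $\left(\begin{smallmatrix}M&I\\-I&0\end{smallmatrix}\right)$ and vector $(q,u)$, where the extra variables may be taken to be $\max(0,-w_v)$. A *signing* of $M$ is a matrix obtained by negating some of its rows.

**Theorem 2** *For an integral square matrix $M$, the following are equivalent.*

*(a) $M$ is PU.*

*(b) For every signing $M'$ of $M$ and all integral $q$ and $u\ge0$, the problem $(q,M',u)$ has an integral solution.*

*(c) Whenever a problem as in (b) has exactly one solution, that solution is integral.*

*If $M$ has no negative principal minor, then it suffices to take $M'=M$ in (b) and (c).*

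Thus a matrix that is not PU gives rise to a problem whose *only* solution is fractional.

We turn next to $\mathcal I$ itself. Let $\Delta(M)$ be the largest absolute value of a minor of $M$, and let $D(M)$ be the least common multiple of its nonzero minors. If $M$ has order $n$, then $D(M)\le\Delta(M)^{4^n}$.

**Theorem 3** *An integral matrix $M$ of order $n$ belongs to $\mathcal I$ if and only if $(q,M)$ has an integral solution for every integral $q$ such that $(q,M)$ has a solution and $\|q\|\le n!\,\Delta(M)^{n-1}D(M)$.*

This test is far more expensive than a condition on subdeterminants. Our main result shows that the expense cannot be avoided. Matrices are encoded in binary.

**Theorem 4** *(a) Deciding whether $M\in\mathcal I$ is coNEXP-complete, even when $M$ is known to be a Q-matrix.*

*(b) For all sufficiently large $K$ there is an integral Q-matrix $M\notin\mathcal I$, of encoding length polynomial in $K$, such that $(q,M)$ has an integral solution for every integral $q$ with $\|q\|\le2^{2^{K/2}}$.*

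The nondeterministic time hierarchy theorem [1] gives NP $\ne$ NEXP. If coNEXP were contained in coNP, then NEXP would be contained in NP. If it were contained in NP, then NEXP $\subseteq$ coNP $\subseteq$ coNEXP $\subseteq$ NP. So the following holds unconditionally.

**Corollary 5** *Membership in $\mathcal I$ is in neither NP nor coNP. In particular, $\mathcal I$ cannot be characterized by excluding a family of submatrices that is recognizable in polynomial time.* □

That (a) implies (b) in Theorem 2 follows from a standard degree argument (see [4, Chapter 6]). The argument does not use the negative principal minors at all.

**Proposition 6** *Let $M$ be integral, with every positive principal minor equal to 1. Then $(q,M,u)$ has an integral solution for all integral $q$ and $u\ge0$.*

**Proof** Let $\pi$ be the nearest-point projection onto the box $[0,u]$, and put $F(x)=M\pi(x)+x-\pi(x)$. If $F(x)=-q$, then $z=\pi(x)$ is a solution, with $w=\pi(x)-x$.

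The hyperplanes $x_v=0$ and $x_v=u_v$ divide $\mathbf R^V$ into closed cells. On each cell $F$ is affine with determinant $\det M[X]$, where $X$ consists of those $v$ for which $0<x_v<u_v$ in the interior of the cell. Since $F(x)-x$ is bounded, $F$ has degree 1. Hence every point outside a finite union of hyperplanes has a preimage in a cell of positive determinant. The images of these cells are closed, so they cover $\mathbf R^V$.

We thus obtain a solution with $\det M[X]=1$, $w_X=0$, and $z_v\in\{0,u_v\}$ for $v\notin X$. It is integral by Cramer's rule. □

## Unique solutions

The next lemma combines the elementary sets of [5] with a separation of scales like that of Fisher and Fuller [7].

**Lemma 7** *Let $M$ be nonsingular and $z^0\in\mathbf R^V$. There are a signing $M'$ of $M$ and integral vectors $l<z^0<u$ such that $z^0$ is the only $z\in[l,u]$ for which $w=M'(z-z^0)$ satisfies*
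$$w_v\ge0\ \text{ if }z_v<u_v,\qquad w_v\le0\ \text{ if }z_v>l_v.\tag{1}$$
*If $M$ has no negative principal minor, then we can take $M'=M$.*

**Proof** We use induction on $|V|$, the empty case being trivial. If $M$ has no negative principal minor, let $Y=V$. Otherwise let $Y$ be a minimal nonempty set with $M[Y]$ nonsingular, and negate a row if necessary to make $\det M[Y]>0$. Partition $M=\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ with $\alpha=M[Y]$. In both cases $\alpha$ has no negative principal minor, so
$$\det(\alpha+E)\ge\det\alpha>0\quad\text{for every nonnegative diagonal matrix }E.\tag{2}$$

The Schur complement $\delta-\gamma\alpha^{-1}\beta$ is nonsingular, and negating a row of $M$ outside $Y$ negates the same row of it. By induction, after such negations, we have bounds $l_{\overline Y},u_{\overline Y}$ for which the conclusion holds for the Schur complement and $z^0_{\overline Y}$. On $Y$ we use the bounds $-R$ and $R$, for a large integer $R$.

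Suppose that for arbitrarily large $R$ some $z\in[l,u]$ satisfies (1) with $w_Y\ne0$. Then $\|z_Y\|=R$, while $z_{\overline Y}$ stays bounded. Along a subsequence, $z_Y/R$ tends to a vector $x$ with $\|x\|=1$, and $w_Y/R$ tends to $\alpha x$. By (1), $(\alpha x)_v=0$ if $|x_v|<1$, and $x_v(\alpha x)_v\le0$ otherwise. So $(\alpha+E)x=0$ for some nonnegative diagonal $E$, contrary to (2).

Thus for large $R$ condition (1) forces $w_Y=0$, and then $w_{\overline Y}=(\delta-\gamma\alpha^{-1}\beta)(z-z^0)_{\overline Y}$. The choice of bounds on $\overline Y$ gives $z_{\overline Y}=z^0_{\overline Y}$, and $w_Y=0$ now gives $z_Y=z^0_Y$. □

## Complementary cones

Let $M$ be integral of order $n$. For $X\subseteq V$, the *complementary cone* $C_X$ has as *generators* the vectors $-Me_v$ $(v\in X)$ and $e_v$ $(v\notin X)$. Since $q=w-Mz$, a solution of $(q,M)$ is an expression of $q$ as a nonnegative combination of the generators of some $C_X$.

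Let $B$ range over the nonsingular matrices formed by $n$ columns of $(I,-M)$. We call the rows of the adjugates of these matrices, and their negatives, the *normals* of $M$. Normals are integral and have norm at most $\Delta(M)$. Say that $x$ *conforms* to $q$ if $a\cdot x>0$ implies $a\cdot q>0$ for every normal $a$.

**Lemma 8** *(a) If $x$ conforms to $q$ and $q\in C_X$, then $x\in C_X$. If in addition $x$ is integral, then $D(M)x$ is a nonnegative integral combination of the generators of $C_X$.*

*(b) Suppose that $x$ is integral, all solutions of $(x,M)$ are nondegenerate, and $\|q-x\|<1/(n\Delta(M))$. Then $q\in C_X$ if and only if $X$ is the support of a solution of $(x,M)$. For each such $X$, the matrix $M[X]$ is nonsingular.*

**Proof** (a) By Carathéodory's theorem, $q$ is a nonnegative combination of independent generators of $C_X$. Extend these to a matrix $B$ as above. Each nonzero entry of $B^{-1}x$ has the same sign as the corresponding entry of $B^{-1}q$. So $x$ is a nonnegative combination of the same generators. The second assertion follows because $\det B$ divides $D(M)$.

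(b) If a normal $a$ has $a\cdot x>0$, then $a\cdot x\ge1>|a\cdot(q-x)|$. So $x$ conforms to $q$. If $q\in C_X$, then $x\in C_X$ by (a), and the resulting solution has support $X$ by nondegeneracy.

Conversely, let $X$ be the support of a solution of $(x,M)$. Carathéodory's theorem and nondegeneracy show that the generators of $C_X$ form a nonsingular matrix $B$ with $B^{-1}x>0$. Hence $M[X]$ is nonsingular and $B^{-1}q>0$. □

## Bordering

The obstacle to proving Theorem 4 is that *every* entry of $q$ is arbitrary, so a reduction has no constants at its disposal. In this section we add two rows and columns to a matrix so that unimodular bases deal with all vectors $q$ outside one narrow cone.

Call an integral square matrix, with ordered index set, *graded* if its diagonal entries are $-1$ and its entries above the diagonal are nonnegative. Let $A$ be a square matrix and $\mathcal S$ a family of sets $X$ with $A[X]$ nonsingular. An integral vector $h$ is *covered* by $(A,\mathcal S)$ if $A[X]^{-1}h_X$ is integral for some $X\in\mathcal S$.

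**Lemma 9** *Let $A=(a_{ij})$ be a graded matrix on $V=\{1,\dots,n\}$, where $n\ge2$. Suppose that $(-e_n,A)$ has a solution and that all its solutions are nondegenerate, and let $\mathcal S$ be the family of their supports. In polynomial time one can construct from $A$ an integral Q-matrix $M$ on $V\cup\{+,-\}$ such that:*

*(a) if $q$ is integral and $q_V$ is covered by $(A,\mathcal S)$, then $(q,M)$ has an integral solution;*

*(b) if some $h\in\mathbf Z^V$ is not covered by $(A,\mathcal S)$, then $M\notin\mathcal I$.*

**Proof** Put
$$\Delta=n!\max|a_{ij}|^n,\qquad T=40n^2\Delta,\qquad t_i=T^{2ni^2+i},\qquad W=2^{n+3}.$$
Then $\Delta\ge\Delta(A)$. The letter $k$ denotes one of the new indices $+,-$, and also the corresponding sign. Define
$$c_i^+=c_i^-=t_i\quad(i<n),\qquad c_n^+=t_n+1,\qquad c_n^-=3t_n+1,$$
and let $C=c_n^-$. Let $s_i=1$ for $i<n$, and $s_n=-1$.

The numbers $c_i^k$ with $i<n$ all divide $t_{n-1}$, which is coprime to $c_n^k$. So the Chinese remainder theorem gives integers $N_k\ge2n^2W\Delta C^3$, of polynomial length, such that all the numbers
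$$r_i^k=(N_k+ks_i)/c_i^k$$
are integers. We take
$$M=\begin{pmatrix}A&c^+&c^-\\(r^+)^T&-N_+&0\\(r^-)^T&0&-N_-\end{pmatrix}.$$
Note that $\det M[\{i,k\}]=N_k-r_i^kc_i^k=\pm1$ for $i\in V$. Also
$$a_{ji}c_i^k\ge-c_j^k/2\qquad(i\ne j),\tag{3}$$
since $a_{ji}\ge0$ for $j<i$, and $c_j^k\ge Tc_i^k$ for $j>i$.

For a real vector $q\ne0$ put
$$y_i^k=-q_i/c_i^k,\qquad\theta_k=q_k/N_k,\qquad\gamma_i^k=ks_i(y_i^k-\theta_k).$$
For $i<n$ we write $y_i$ for $y_i^+=y_i^-$. Define $\eta>0$ by letting $20\eta$ be the largest of the numbers $|y_i^k|$ and $|\theta_k|$. Substitution shows that the equations $w_i=w_k=0$, with $z=0$ outside $\{i,k\}$, have the unique solution
$$z_i=c_i^kN_k\gamma_i^k,\qquad z_k=N_k\gamma_i^k+y_i^k.\tag{4}$$

**Claim 1** *If $\gamma_i^k\ge\eta$, then (4) gives a solution of $(q,M)$.*

Since $N_k\ge120$, both $z_i$ and $z_k$ are positive. For $j\in V\setminus\{i\}$, inequality (3) gives
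$$w_j=(a_{ji}c_i^k+c_j^k)N_k\gamma_i^k+c_j^k(y_i^k-y_j^k)\ge c_j^k\eta\,(N_k/2-40)\ge0.$$
Finally $r_i^{-k}c_i^k\ge N_{-k}/6$, so
$$w_{-k}=r_i^{-k}z_i+N_{-k}\theta_{-k}\ge N_{-k}\eta\,(N_k/6-20)\ge0.$$
This proves Claim 1.

**Claim 2** *If $\gamma_i^k<\eta$ for all $i,k$, then $q_+,q_->0$, and the complementary cones of $A$ that contain $q_V$ are exactly the cones $C_X$ with $X\in\mathcal S$.*

Put $y=y_n^+$. Then $y_n^-=\lambda y$, where $\lambda=c_n^+/c_n^-\in(1/3,1/2]$. The hypothesis says that, for all $i<n$,
$$\lambda y<\theta_-+\eta,\qquad\theta_-<y_i+\eta,\qquad y_i<\theta_++\eta,\qquad\theta_+<y+\eta.$$
So $\theta_+$, $\theta_-$ and the $y_i$ lie strictly between $\lambda y-3\eta$ and $y+3\eta$. The definition of $\eta$ then gives $|y|\ge17\eta$. Since also $\lambda y<y+4\eta$, we must have $y\ge17\eta$. Therefore $\theta_+$, $\theta_-$ and the $y_i$ lie strictly between $0$ and $2y$.

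It follows that $q_\pm>0$, $q_n<0$, and $|q_i|<2|q_n|/T$ for $i<n$. Thus $q_V/|q_n|$ is at distance less than $1/(n\Delta)$ from $-e_n$. Lemma 8(b), applied to $A$, proves Claim 2.

In the case of Claim 1, the solution is integral when $q$ is, because $M[\{i,k\}]$ is unimodular. In the case of Claim 2, each $X\in\mathcal S$ gives a solution of $(q_V,A)$ with $z_X=-A[X]^{-1}q_X$. Setting $z_+=z_-=0$ extends it to a solution of $(q,M)$, because $r^k$ and $q_k$ are positive. For $q=0$ take $z=0$. So $M$ is a Q-matrix and (a) holds.

For (b) we must control the other bases that use a new index.

**Claim 3** *Let $Y=X\cup\{k\}$, where $X\subseteq V$ and $|X|\ne1$. If $M[Y]$ is nonsingular, then column $k$ of $M[Y]^{-1}$ has norm less than $1/W$.*

This is clear for $X=\emptyset$, so let $|X|\ge2$. Write $c=c^k$, and let $(b_{ij})$ be the adjugate of $A[X]$. Then
$$\det M[Y]=-N_k\det A[X]-\sum_{i,j\in X}r_i^kb_{ij}c_j=-N_k\alpha-\beta,$$
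where
$$\alpha=\det A[X]+\sum_{i,j\in X}b_{ij}c_j/c_i\qquad\text{and}\qquad|\beta|\le n^2\Delta C.$$

Now $\alpha$ is an integral combination of the numbers $1$ and $c_j/c_i$ $(i\ne j)$, and the absolute values of the coefficients sum to at most $2n^2\Delta$. The exponent $2n(j^2-i^2)+(j-i)$ is nonzero and determines the pair $(i,j)$: its residue modulo $2n$ gives $j-i$, and then it gives $j+i$. Since $t_i\le c_i\le4t_i$, any two of the numbers in the combination differ by a factor of at least $T/16>2n^2\Delta$.

So if $\alpha=0$, then all the coefficients vanish. That is, $(b_{ij})$ is diagonal and $\det A[X]+\sum b_{ii}=0$. As $a_{ii}=-1$, the adjugate identity then gives $b_{ii}=-\det A[X]$. Since $|X|\ge2$, it follows that $\det A[X]$ and all the $b_{ij}$ are zero. But then $M[Y]$ is singular, a contradiction.

Hence $\alpha\ne0$. As $c_{n-1}c_n\alpha$ is an integer, $|\alpha|\ge C^{-2}$, and so $|\det M[Y]|\ge n^2W\Delta C$. The cofactors of row $k$ of $M[Y]$ are at most $n\Delta C$ in absolute value. This proves Claim 3.

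Now suppose that $h$ is not covered. The inequalities
$$0<y_n^-<\theta_-<y_i<\theta_+<y_n^+\qquad(i<n)\tag{5}$$
define a nonempty open cone of vectors $q$, on which every $\gamma_i^k$ is negative. Remove from it all hyperplanes spanned by columns of $(I,-M)$. What remains is nonempty, open and closed under positive scaling, so it contains arbitrarily large cubes.

We can therefore choose $W^2$ integral vectors $q$ in this set, having a common restriction $q_V\equiv h\pmod{D(A)}$, and with each of $q_+,q_-$ running through $W$ consecutive integers. The vector $q_V$ is not covered.

Consider an integral solution for one of these vectors, with support $Y$. Since $q$ avoids the removed hyperplanes, $M[Y]$ is nonsingular, and $z_Y=-M[Y]^{-1}q_Y$. We cannot have $Y\subseteq V$, since then $Y\in\mathcal S$ by Claim 2 and $q_V$ would be covered. We cannot have $Y=\{i,k\}$ with $i\in V$, since (4) would give $z_i<0$.

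Suppose that $Y$ contains both new indices. Eliminating $z_+$ and $z_-$ by means of $w_+=w_-=0$ gives, for $j\in V$,
$$w_j=\sum_{i\in V}\Big(a_{ji}+\sum_kc_j^kr_i^k/N_k\Big)z_i+\big(c_j^+\theta_++c_j^-\theta_-+q_j\big).$$
Since $r_i^k/N_k>1/(2c_i^k)$, the coefficient of each $z_i$ is positive, by (3) and $a_{jj}=-1$. The last term is positive by (5). So $w_V>0$ and $Y=\{+,-\}$. In this case $M[Y]$ is diagonal, with entries $-N_+$ and $-N_-$.

Together with Claim 3, this shows that every possible $Y$ contains a new index $k$ for which column $k$ of $M[Y]^{-1}$ has norm less than $1/W$. If two of our vectors differ only in coordinate $k$, then the corresponding vectors $-M[Y]^{-1}q_Y$ are distinct and at distance less than 1, so they are not both integral.

Each $Y$ therefore serves at most $W$ of the vectors. Since $2^{n+2}W<W^2$, one of them has no integral solution. As $M$ is a Q-matrix, $M\notin\mathcal I$. □

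## Coverings by lattices

We first show that the family of bases can be prescribed by an arbitrary Boolean formula.

**Proposition 10** *Let $G$ be a graded matrix on a set $U$, and let $\Phi$ be a satisfiable formula in conjunctive normal form whose variables include the elements of $U$. Let $\mathcal X$ consist of the sets $\{g\in U:g\text{ is true}\}$ over all satisfying assignments, and suppose that $G[X]$ is nonsingular for all $X\in\mathcal X$. In polynomial time one can construct from $G$ and $\Phi$ an integral Q-matrix $M$ such that:*

*(a) $M\in\mathcal I$ if and only if every $h\in\mathbf Z^U$ is covered by $(G,\mathcal X)$;*

*(b) if $q$ is integral and $(q,M)$ has no integral solution, then some $h\in\mathbf Z^U$ with $\|h\|\le2\|q\|$ is not covered by $(G,\mathcal X)$.*

**Proof** Put $P=G+I$ and $L=3+2\sum|P_{gg'}|$. We define a matrix $A$ by listing the entries $z_i$ of $z$ in order, each with the linear form $f_i=(Az)_i+z_i$. We abbreviate $\zeta_g-\sigma_g$ to $x_g$. The *value* of a literal $v$ is $\sigma_v$, and that of $\neg v$ is $\tau-\sigma_v$.

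| entry $z_i$ | form $f_i$ |
|---|---|
| $\tau$ | $2\tau'$ |
| $\sigma_v$, for each variable $v$ of $\Phi$ | $\tau$ |
| $\zeta_g$, for each $g\in U$, in order | $\tau+(Px)_g$ |
| one auxiliary entry for each clause | twice the sum of the values of its literals, minus $\tau$ |
| two auxiliary entries for each $g\in U$ | $\tau+Lx_g$ and $\tau-Lx_g$ |
| $\tau'$ | $\tau$ |

The matrix $A$ is graded. Let $n$ be its order, and consider a solution of $(-e_n,A)$. We have $w_i+z_i=f_i$ for $i<n$, and $w_n+\tau'=\tau-1$. So $\tau>0$, whence $\tau=2\tau'$ and then $\tau'=\tau-1$. Thus $\tau=2$ and $\tau'=1$.

Each $\sigma_v$ is now $0$ or $2$, which we read as false or true. The form of a clause equals four times its number of true literals, minus 2. It is nonnegative, so the assignment satisfies $\Phi$. Let $X\in\mathcal X$ be the corresponding set.

The forms $\tau\pm Lx_g$ are also nonnegative. So $|x_g|<1$ and $|(Px)_g|<1$, and the form of $\zeta_g$ exceeds 1. By complementarity, $\zeta_g$ equals either 0 or its form. If $g\notin X$, then $\zeta_g<1$, so $\zeta_g=0$ and $x_g=0$. If $g\in X$, then $\zeta_g>0$, so $x_g=(Px)_g$. Hence $G[X]x_X=0$, and $x=0$.

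All the sums $w_i+z_i$ are therefore positive, and the solution is nondegenerate. Conversely, each satisfying assignment gives such a solution, with all auxiliary entries zero. So Lemma 9 applies to $A$. Let $\mathcal S$ and $M$ be as in that lemma.

Let $Y\in\mathcal S$ correspond to $X\in\mathcal X$, and let $q\in\mathbf Z^n$. The vector with $z_Y=-A[Y]^{-1}q_Y$ and $z_{\overline Y}=0$ satisfies $z_i=f_i+q_i$ for $i\in Y$. These equations make $\tau$, $\tau'$ and all $\sigma_v$ integers, and they make the auxiliary entries integers when $x$ is integral. Moreover $x$ vanishes outside $X$, and
$$G[X]x_X=-h_X,$$
where $h_g$ is the entry of $q$ in the position of $\zeta_g$ minus its entry in the position of $\sigma_g$.

So $q$ is covered by $(A,\mathcal S)$ if and only if $h$ is covered by $(G,\mathcal X)$. The map $q\mapsto h$ is onto $\mathbf Z^U$, and $\|h\|\le2\|q\|$. Both assertions now follow from Lemma 9. □

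Next we store one bit in the vector $h$ for each of exponentially many primes. The use of residues modulo primes in short intervals for this purpose is taken from Haase's work on Presburger arithmetic [8]. Our sets are lattices rather than residue classes, and we shall read a bit by means of the pigeonhole principle.

Fix $K\ge2$, and let $\Pi$ be the set of primes $p$ with $2^{K-1}<p<2^K$. We define a matrix $G_K=P-I$ on a set $U$ by giving, for each $g\in U$, the linear form $\ell_g(u)=(u^TP)_g$. For each $j=1,\dots,K$ the set $U$ contains:

- an element $v_{jb}$ for each $b=0,\dots,K-1$, with form $u(m_j)$;
- the *selectors* of $j$, one for each of the forms
$$u(m_j),\qquad\sum_b2^bu(v_{jb}),\qquad u(m_j)+u(m_i),\qquad u(m_j)-u(m_i)\qquad(i<j);$$
- an element $m_j$, with form $u(v_{j0})+\sum_tu(t)$, where $t$ runs through the selectors of $j$.

The only negative entries of $P$ lie in a row $m_i$ and the column of a selector. So $G_K$ is graded when the selectors are listed first.

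A *pattern* is a nonzero vector $\varepsilon\in\{0,\pm1\}^K$ whose first nonzero entry is 1. Let $p\in\Pi$, and let $\varepsilon$ be a pattern whose first nonzero entry is in position $i$. Write $p=\sum_{b\in B(p)}2^b$ in binary, and note that $0\in B(p)$. The set $X(p,\varepsilon)$ consists of all $m_j$, all $v_{jb}$ with $b\in B(p)$, and one selector of each $j$. This selector is the one with form
$$u(m_j)\ \text{ if }\varepsilon_j=0,\qquad\sum_b2^bu(v_{jb})\ \text{ if }j=i,\qquad u(m_j)-\varepsilon_ju(m_i)\ \text{ otherwise}.$$

For $h\in\mathbf Z^U$ define $\varphi^p(h)\in\mathbf Z^K$ by
$$\varphi_j^p(h)=h(m_j)+\sum_{b\in B(p)}h(v_{jb}).$$
We say that $(p,\varepsilon)$ *accepts* $h$ if $p$ divides $\varepsilon\cdot\varphi^p(h)$.

**Lemma 11** *(a) For $X=X(p,\varepsilon)$, the matrix $G_K[X]$ is nonsingular, and $G_K[X]^{-1}h_X$ is integral if and only if $(p,\varepsilon)$ accepts $h$.*

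*(b) For every $h\in\mathbf Z^U$ and $p\in\Pi$ there is a pattern $\varepsilon$ such that $(p,\varepsilon)$ accepts $h$.*

*(c) For every map $t:\Pi\to\{0,1\}$ there is $h\in\mathbf Z^U$ with the following property. If $(p,\varepsilon)$ accepts $h$, then $\varepsilon_1=0$ when $t(p)=0$, and $\varepsilon=e_1$ when $t(p)=1$.*

**Proof** (a) Let $u$ be a real vector that vanishes outside $X$. Then $u_X^TG_K[X]$ is integral if and only if $u(g)\equiv\ell_g(u)\pmod1$ for all $g\in X$.

The congruences for the elements $v_{jb}\in X$ say that $u(v_{jb})\equiv u(m_j)$. Those for the elements $m_j$ then say that $u\equiv0$ on the chosen selectors. Those for the selectors then say that $u(m_j)\equiv\varepsilon_j\xi$ for all $j$, where $\xi=u(m_i)$ satisfies $p\xi\equiv0$.

There are only finitely many solutions modulo 1, so $G_K[X]$ is nonsingular. The solutions $u_X$ form the lattice generated by the rows of $G_K[X]^{-1}$. Thus $G_K[X]^{-1}h_X$ is integral if and only if $u\cdot h$ is an integer for every solution $u$. Since $u\cdot h\equiv\xi\,\varepsilon\cdot\varphi^p(h)\pmod 1$, this proves (a).

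(b) As $2^K>p$, two vectors of $\{0,1\}^K$ have the same inner product with $\varphi^p(h)$ modulo $p$. Their difference, taken in the right order, is the required pattern.

(c) By the Chinese remainder theorem there is a vector $h$, zero except at the elements $m_j$, such that for all $p\in\Pi$
$$\varphi^p(h)\equiv\begin{cases}(1,0,0,\dots,0)&\text{if }t(p)=0,\\(0,1,2,4,\dots,2^{K-2})&\text{if }t(p)=1\end{cases}\pmod p.$$
In the first case acceptance means that $\varepsilon_1=0$. In the second, $\sum_{j\ge2}\varepsilon_j2^{j-2}$ has absolute value less than $p$, and it vanishes only if $\varepsilon=e_1$. □

## Proofs of Theorems 2, 3 and 4

**Proof of Theorem 2.** A signing of a PU matrix is PU, so (a) implies (b) by Proposition 6. Clearly (b) implies (c).

Suppose that (a) fails, say $|\det M[X]|\ge2$. Then $M[X]^{-1}$ has a nonintegral column $z^0$. Apply Lemma 7 to $M[X]$ and $z^0$ to obtain signs and bounds $l,u$. Let $M'$ be the signing of $M$ with these signs on $X$ and no negation outside $X$. Define
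$$q_X=M'[X](l-z^0),\qquad u'_X=u-l,\qquad q_{\overline X}=u'_{\overline X}=0.$$
These vectors are integral. The only solution of $(q,M',u')$ has $z_X=z^0-l$ and $z_{\overline X}=0$, so (c) fails. If $M$ has no negative principal minor, then Lemma 7 allows $M'=M$. □

**Proof of Theorem 3.** Necessity is clear. For sufficiency we adapt the usual proof of the existence of Hilbert bases [12, Section 16.4]. Write $\Delta=\Delta(M)$ and $D=D(M)$, and let $q$ be an integral vector for which $(q,M)$ has a solution.

The vectors that conform to $q$ form the cone defined by the inequalities $a\cdot x\le0$, for all normals $a$ with $a\cdot q\le0$. This cone contains $q$, and it is pointed because all $\pm e_v$ are normals. By Cramer's rule each of its extreme rays is generated by an integral vector of norm at most $(n-1)!\,\Delta^{n-1}$. So $q=\sum\lambda_jx_j$ for at most $n$ such vectors $x_j$, with all $\lambda_j>0$.

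Write $\lambda_j=\lambda_j'+D\mu_j$, where $0<\lambda_j'\le D$ and $\mu_j$ is a nonnegative integer, and put $q'=\sum\lambda_j'x_j$. Then $q'$ is integral and $\|q'\|\le n!\,\Delta^{n-1}D$. It conforms to $q$, so $(q',M)$ has a solution by Lemma 8(a). By hypothesis, $q'$ is a nonnegative integral combination of the generators of some $C_X$.

Each $x_j$ conforms to $q'$. Indeed, if a normal $a$ has $a\cdot x_j>0$, then $a\cdot q>0$. So $a\cdot x_i\ge0$ for all $i$, and therefore $a\cdot q'>0$. By Lemma 8(a), each $Dx_j$ is a nonnegative integral combination of the generators of $C_X$. Hence so is $q=q'+\sum\mu_jDx_j$. □

**Proof of Theorem 4.** (a) If $M\notin\mathcal I$, then Theorem 3 gives a witness $q$ with exponentially many digits. For each of the $2^n$ cones $C_X$ we can test by linear programming whether $q\in C_X$. We can also test whether $q$ is a nonnegative integral combination of the generators, since integer programming in $n$ variables takes time $n^{O(n)}$ times a polynomial in the input length [10]. So the problem is in coNEXP.

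For hardness we use *oracle 3-satisfiability*, which is NEXP-complete [2]. An instance is a Boolean formula $\Gamma(x,a_1,a_2,a_3,t_1,t_2,t_3)$, where $x$ is a string of bits, each $a_k$ is a string of $s$ bits, and each $t_k$ is a bit. The question is whether there is an *oracle*, that is, a map $f:\{0,1\}^s\to\{0,1\}$ such that
$$\Gamma(x,a_1,a_2,a_3,f(a_1),f(a_2),f(a_3))\quad\text{is true for all }x,a_1,a_2,a_3.$$
By adding unused bits we may assume that $s$ exceeds any given constant.

Call $(a_1,a_2,a_3,t_1,t_2,t_3)$ *bad* if it makes $\Gamma$ false for some $x$, or if $a_k=a_l$ and $t_k\ne t_l$ for some $k,l$. If $f$ is an oracle, then no tuple with $t_k=f(a_k)$ for all $k$ is bad. If there is no oracle, then for any three maps $f_1,f_2,f_3$ some tuple with $t_k=f_k(a_k)$ for all $k$ is bad. (Use the first alternative if the maps are equal, and the second if they are not.)

Put $K=4s+4$. For $p\in\Pi$ let $a(p)$ be the string of the $s$ binary digits that follow the leading digit of $p$. By Ingham's theorem [9], every interval $(y,y+y^{3/4})$ with $y$ sufficiently large contains a prime. The $K$-digit numbers with $s$ prescribed digits after the leading one form an interval of length $2^{K-1-s}=(2^K)^{3/4}$. So $a$ maps $\Pi$ onto $\{0,1\}^s$.

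Let $G$ be the direct sum of three copies of $G_K$; it is graded. Let $\mathcal X$ consist of the sets whose part in the $k$-th copy is $X(p_k,\varepsilon^k)$ for $k=1,2,3$, where $p_k\in\Pi$, the $\varepsilon^k$ are patterns, and
$$\big(a(p_1),a(p_2),a(p_3),\varepsilon_1^1,\varepsilon_1^2,\varepsilon_1^3\big)\quad\text{is bad.}$$
This family is nonempty, by the second alternative. Membership in it has a certificate that can be checked in polynomial time, namely the $p_k$ with certificates of primality [11], the $\varepsilon^k$, and $x$. So Cook's construction [1] yields, in polynomial time, a formula $\Phi$ that describes $\mathcal X$ as in Proposition 10. By Lemma 11(a) that proposition applies. Let $M$ be the resulting Q-matrix.

Suppose that $f$ is an oracle. In each copy take the vector given by Lemma 11(c) for $t(p)=f(a(p))$. Every pair $(p,\varepsilon)$ that accepts it has $\varepsilon_1=f(a(p))$. So the combined vector is not covered by $(G,\mathcal X)$, and $M\notin\mathcal I$.

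Suppose that there is no oracle, and let $h=(h^1,h^2,h^3)$ be any integral vector. For each string $a'$ choose a prime $p\in\Pi$ with $a(p)=a'$. For each $k$, use Lemma 11(b) to choose $\varepsilon$ such that $(p,\varepsilon)$ accepts $h^k$, and set $f_k(a')=\varepsilon_1$. Some tuple with $t_k=f_k(a_k)$ for all $k$ is bad, and the corresponding member of $\mathcal X$ shows that $h$ is covered. So $M\in\mathcal I$. This proves (a).

(b) List $\Pi$ as $p_1<\dots<p_m$. By the prime number theorem, $m\ge2^K/(4K)$ for large $K$. Let $U$ be the index set of $G_K$, let $d=|U|=O(K^2)$, and put $R=2\cdot2^{2^{K/2}}$. For $0\le j\le m$ define the lattice
$$\Lambda_j=\{h\in\mathbf Z^U:(p_i,e_1)\text{ accepts }h\text{ for all }i\le j\}.$$
Let $\Lambda_j'$ be the sublattice generated by the vectors of $\Lambda_j$ of norm at most $R$. Then $\Lambda_0'\supseteq\dots\supseteq\Lambda_m'$.

The determinant of $\Lambda_j'$ within its linear span is at least 1, and is at most $(dR)^d$ by Hadamard's inequality. Passing to a proper sublattice either lowers the rank or at least doubles the determinant. So the chain has at most
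$$(d+1)\big(1+d\log_2(dR)\big)=O(K^42^{K/2})$$
distinct members. For large $K$ this is less than $m$, and hence $\Lambda_{j-1}'=\Lambda_j'$ for some $j$. For this $j$, every vector of $\Lambda_{j-1}\setminus\Lambda_j$ has norm greater than $R$.

Let $\mathcal X$ consist of $X(p_j,e_1)$ and all sets $X(p,\varepsilon)$ with $p\in\Pi$, $p<p_j$ and $\varepsilon\ne e_1$. As in (a), this family is described by a formula of length polynomial in $K$. Let $M$ be the matrix that Proposition 10 gives for $G_K$ and this formula.

Apply Lemma 11(c) with $t(p)=1$ exactly when $p<p_j$. The resulting vector is not covered by $(G_K,\mathcal X)$, so $M\notin\mathcal I$.

On the other hand, every uncovered vector lies in $\Lambda_{j-1}$, by Lemma 11(b). It does not lie in $\Lambda_j$, since $X(p_j,e_1)\in\mathcal X$. So it has norm greater than $R$. By Proposition 10(b), every integral $q$ for which $(q,M)$ has no integral solution satisfies $\|q\|>R/2$. □

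## Remarks

Both the bounds and the signings are needed in Theorem 2. Without bounds, (a) does not imply the existence of an integral solution even for solvable problems, by the example in [5]. Without signings, (b) does not imply (a), since Proposition 6 applies to the matrix $(-2)$.

The property in Theorem 1 is in coNP, because a single principal minor can refute it. Theorem 4 thus measures the difference between "all basic solutions are integral" and "some solution is integral". The source of the difference is visible in Lemma 11(b): many bases, none of them unimodular, can together supply an integral solution for every integral vector in an open cone.

The $\forall\exists$ fragment of Presburger arithmetic is also coNEXP-complete [8]. That result allows formulas with arbitrary constants and Boolean structure, whereas here the only input is a square matrix and the whole vector $q$ is quantified. Lemma 9 and Proposition 10 are what bridge this gap.

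The matrices constructed for Theorem 4 are not rank-symmetric, and we do not know the complexity of membership in $\mathcal I$ for symmetric matrices. Our results also leave open the question, raised in [5], whether symmetric or skew-symmetric PU matrices can be recognized in polynomial time.
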